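\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithmic}
\usepackage[section]{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Had}{\mathsf{H}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Subspace states and determinant sampling\\ with a subquadratic number of $T$ gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The determinant sampler of Kerenidis and Prakash prepares the subspace state of an $n\times d$ matrix with $\tO(nd)$ gates in depth $\tO(d)$. Over the Clifford+$T$ gate set it uses $\tO(nd)$ $T$ gates. We give three improvements, each valid for all ranks and polylogarithmic in the inverse error. The first is an adaptive circuit with $\tO(nd)$ gates on $\tO(n)$ qubits that has only $\tO(n+n^{1/3}d^{4/3})$ $T$ gates. This count is optimal up to logarithms for $d\le\sqrt n$, and it lowers the worst case from $\tO(n^2)$ to $\tO(n^{5/3})$. The second is a unitary circuit with $\tO(nd)$ gates, depth $\tO(\sqrt d)$ and $\tO(n+n^{1/2}d^{5/4})$ $T$ gates. The third has $\tO(nd)$ gates and depth $\tO(d^{1/3})$, and fast matrix multiplication lowers its depth further at almost the same size. With $d=n$ the bounds apply to arbitrary Givens circuits on arbitrary inputs.

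All three come from a decomposition of an isometry into block diagonal steps, during which the $d$ particles of the subspace state stay spread almost evenly over the blocks. The particles can then share the circuits for the blocks.
\end{abstract}

\section{Introduction}

The speedups offered by quantum linear algebra are often polynomial, so their value depends on the detailed cost of the circuits. Determinant sampling is an example. Given $A\in\R^{n\times d}$ of rank $d$, the task is to draw a set $S$ of $d$ rows with probability $\det(A_S)^2/\det(A^TA)$. After preprocessing, a classical computer produces an exact sample with $\tO(d^3)$ operations \cite{DCMW}, and an approximate one in about the time of a $d\times d$ matrix product \cite{ALV}. The quantum approach measures a state whose amplitudes are the determinants.

\begin{defn}
For $X\in\C^{n\times d}$ with $X^*X=I$, let $\G(X)$ be the isometry from $d$ qubits to $n$ qubits given by
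\[
\G(X)\ket{S}=\sum_{|S'|=|S|}\det(X_{S',S})\ket{S'},
\]
where sets are written as indicator strings. The subspace state of $X$ is $\ket{Col(X)}=\G(X)\ket{1^d}$.
\end{defn}

\noindent If the columns of $X$ are an orthonormal basis for the column space of $A$, measuring $\ket{Col(X)}$ gives a determinant sample. Kerenidis and Prakash \cite{KP} prepare this state with $O(nd\log n)$ gates in depth $O(d\log n)$, after $O(nd^2)$ preprocessing. Subspace states are the Slater determinants of quantum chemistry, where circuits with $O(nd)$ Givens rotations were already in use \cite{Kiv,Jiang}. Later work developed the link with point processes \cite{BFF}, reduced the preprocessing on favorable inputs \cite{FB}, and found optimal matchgate circuits \cite{Langer}.

A subspace has $d(n-d)$ parameters, so there is little room to reduce the total number of gates. On a fault tolerant computer, however, a $T$ gate is usually far more expensive than a Clifford gate. Parameters can be stored in Clifford gates, and counting them does not force $nd$ $T$ gates. The circuits above nevertheless spend one rotation on each parameter, and the first quantized preparation of \cite{Bab} also has $\tO(nd)$ non-Clifford gates.

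For a single particle the picture is now complete. Following the results of \cite{LKS,GKW} on state preparation, Berry, Rawat, Simon and Low \cite{BRSL} showed that a unitary of dimension $N$ needs only $O(N)$ $T$ gates at fixed accuracy. Nehoran, Slote and Yuen \cite{NSY} and Yuan, Zi and Zhang \cite{YZZ} showed that it has circuits of depth polylogarithmic in $N$. A subspace state consists of $d$ particles, and treating them one by one multiplies the cost by $d$. This gives $\tO(nd)$ $T$ gates with \cite{BRSL}, or $\tO(n+d^2\sqrt n)$ with the isometry circuits of \cite{LKS}. The mass production methods of \cite{Kre,HKW} for tensor powers save in the total gate count. For $d=n/2$ we know of no earlier bound of $n^{2-\Omega(1)}$ on the number of $T$ gates, and no earlier circuit of size $\tO(n^2)$ and depth $n^{1-\Omega(1)}$.

Our main result breaks the quadratic bound on $T$ gates. Throughout, $\eta\le 1/2$ is an error in diamond norm and $\tO$ hides powers of $\log(n/\eta)$. An adaptive circuit may measure and reset qubits and choose later gates from the outcomes. Its costs are maximized over the outcomes.

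\begin{theorem}\label{thm:T}
For every isometry $X\in\C^{n\times d}$, an adaptive Clifford+$T$ circuit on $\tO(n)$ qubits implements $\G(X)$ with error $\eta$ using $\tO(nd)$ gates, of which
\[
\tO\big(n+n^{1/3}d^{4/3}\big)
\]
are $T$ gates. The circuit can be found in expected polynomial time.
\end{theorem}

\noindent We also show that some subspace states need $\Omega(n)$ $T$ gates, so the bound is tight up to logarithms for $d\le\sqrt n$. For $d=n$, the operator $\G(X)$ is a general Givens circuit, and the theorem implements it with $\tO(n^{5/3})$ $T$ gates.

The classical control of an adaptive circuit is not counted, so Theorem \ref{thm:T} is a statement about the state and the operator. The next result needs no classical control. It lowers both the depth and the $T$ count of the sampler in one circuit.

\begin{theorem}\label{thm:both}
A unitary Clifford+$T$ circuit implements $\G(X)$ with error $\eta$ using $\tO(nd)$ gates, depth $\tO(\sqrt d)$ and $\tO(n+n^{1/2}d^{5/4})$ $T$ gates. After $\tO(nd^2)$ expected preprocessing, it samples from the determinant distribution within total variation distance $\eta$.
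\end{theorem}

The depth drops further if $T$ gates are not counted separately. Call $\alpha\in[0,1]$ \emph{admissible} if an $N\times N$ matrix and an $N\times N^\alpha$ matrix can be multiplied with $N^{2+o(1)}$ arithmetic operations. The value $0.321$ is admissible \cite{VXXZ}. By recent bounds of Uzna\'nski, as stated in \cite{MinMax}, so is $1/2$.

\begin{theorem}\label{thm:depth}
Fix an admissible $\alpha$ and $0<\epsilon<1$. A unitary circuit implements $\G(X)$ with error $\eta$ using $\tO(nd^{1+\epsilon})$ gates and depth
\[
\tO\Big(1+\big(d^{2-\alpha}/n\big)^{1/(3-2\alpha)}\Big).
\]
For $\alpha=0$ the number of gates is $\tO(nd)$. The expected preprocessing is $\tO(nd^2)$.
\end{theorem}

\noindent At $d=n/2$ the depth is $\tO(n^{1/3})$ for $\alpha=0$ and $\tO(n^{1/4})$ for $\alpha=1/2$. Table \ref{tab} collects the bounds.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
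\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Method}&\textbf{Gates}&\textbf{Depth}&\textbf{$T$ gates}\\ \hline
Clifford loaders \cite{KP}&$nd$&$d$&$nd$\\ \hline
Theorem \ref{thm:T} (adaptive)&$nd$&not optimized&$n+n^{1/3}d^{4/3}$\\ \hline
Theorem \ref{thm:both}&$nd$&$d^{1/2}$&$n+n^{1/2}d^{5/4}$\\ \hline
Theorem \ref{thm:depth}, $\alpha=0$&$nd$&$1+d^{2/3}/n^{1/3}$&$nd$\\ \hline
Theorem \ref{thm:depth}, $\alpha=1/2$&$nd^{1+\epsilon}$&$1+d^{3/4}/n^{1/2}$&$nd^{1+\epsilon}$\\ \hline
\end{tabular}
\caption{Costs of preparing a subspace state, up to powers of $\log(n/\eta)$.}\label{tab}
\end{table}

The idea is easiest to describe for $d=n$. We realize $X$ on one particle in about $g$ steps, each applying about $g^3$ blocks of dimension $O(n/g^2)$ to disjoint sets of modes. A step has about $ng$ modes for only $n$ particles, and we prove that the particles remain evenly spread over the blocks. For $g=n^{1/3}$, a block then holds only $\tO(1)$ particles. We route each particle to a circuit built for its block, so every block is paid for $\tO(1)$ times instead of $n$ times. There are about $n^{4/3}$ blocks, and each costs $\tO(n^{1/3})$ $T$ gates.

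The single particle ingredients are not new. Flattening blocks by random changes of basis is due to Yuan, Zhang and Zi, and adding block sparse matrices through an ordered product is due to Liu et al. Both are described and extended in \cite[Sections 1 and 2.2]{BRSL}, whose outline we follow, including the correction of residual errors. The Gaussian encoding in Section \ref{sec:depth} comes from \cite{NSY,YZZ}. Our contribution is a decomposition of rectangular isometries in which the occupancy of every block is bounded at every step, and the sharing of circuits that this permits.

Our circuits are approximate, whereas those of \cite{KP} are exact over a continuous gate set. The hidden logarithmic factors are large, and the low depth circuits use many ancillas. At $d=n/2$ we do not close the gap between $n$ and $n^{5/3}$ $T$ gates, and we do not reach polylogarithmic depth with $\tO(n^2)$ gates.

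Section \ref{sec:particles} shows how particles share circuits, and Section \ref{sec:decomp} constructs the decomposition. Section \ref{sec:T} proves Theorems \ref{thm:T} and \ref{thm:both} and the lower bound. Section \ref{sec:depth} proves Theorem \ref{thm:depth}.

\section{Subspace states as systems of particles}\label{sec:particles}

This section reduces $\G(X)$ to a tensor power of a single particle unitary, and then bounds the cost of such a tensor power when the unitary is block diagonal.

We write $[m]=\{0,\dots,m-1\}$ and take logarithms in base $2$. Adding an identity block and zero rows to $X$ lets us assume that $n$ and $d$ are powers of two. Each circuit has $\mathrm{poly}(n,\log(1/\eta))$ parts. The total error is at most the sum of their errors, each evaluated on the ideal state entering that part. We can thus allow error $O(\eta)$ in every part and rescale $\eta$ at the end, without changing any $\tO$ bound. Preprocessing is counted in arithmetic operations, with singular value decompositions at cubic cost.

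Two classical facts are used repeatedly. Sorting $m$ records of $\tO(1)$ bits \cite{Batcher}, or taking prefix sums over them, needs Boolean size $\tO(m)$ and depth $\tO(1)$. If a bijection between two sets of strings and its inverse both have circuits of size $s$ and depth $\Delta$, then it can be applied in place with $O(s)$ Clifford+$T$ gates and clean ancillas, in depth $O(\Delta\log s)$ \cite{Bennett}.

\subsection{First quantization}

A \emph{particle} is a register of $\tO(1)$ qubits whose basis states are called \emph{modes}. Among them are $d$ input modes, $n$ output modes and $d$ dummy modes. All our single particle unitaries fix the dummy modes. Such a unitary \emph{realizes $X$ with error $\delta$} if its restriction to the input modes is within $\delta$, in operator norm, of $X$ viewed as a map into the output modes.

For a set $S$ of at most $d$ input modes, or of at most $d$ output modes, let $s_1,\dots,s_d$ list $S$ in increasing order followed by the first $d-|S|$ dummy modes. Put
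\[
\ket{\wedge S}=\frac{1}{\sqrt{d!}}\sum_{\pi}\sgn(\pi)\ket{s_{\pi(1)},\dots,s_{\pi(d)}}.
\]
We prepare these states with the random keys of \cite{BKS}.

\begin{lemma}\label{lem:first}
If $U$ realizes $X$ with error $\eta/d$, then $\G(X)$ can be implemented with error $O(\eta)$ by one application of $U^{\otimes d}$ to a superposition of the states $\ket{\wedge S}$, and $\tO(n)$ further gates in depth $\tO(1)$.
\end{lemma}
\begin{proof}
Convert the string $\ket S$ into the list $s_1,\dots,s_d$ by sorting. Prepare $d$ keys, each in uniform superposition over $\lceil 2\log(d/\eta)\rceil$ bits. Up to error $O(\eta)$ the keys are distinct. Let $\pi(i)$ be the rank of key $i$ and apply
\[
\ket{s_1,\dots,s_d}\ket{\text{keys}}\mapsto\sgn(\pi)\ket{s_{\pi(1)},\dots,s_{\pi(d)}}\ket{\text{sorted keys}}.
\]
Sorting networks compute this map in both directions, and the sign is the parity of the number of swaps. The result is $\ket{\wedge S}$ tensored with a state that does not depend on $S$.

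Expanding determinants gives $(X\oplus I)^{\otimes d}\ket{\wedge S}=\sum_{S'}\det(X_{S',S})\ket{\wedge S'}$, and replacing $X\oplus I$ by $U$ costs error at most $\eta$. Finally, reverse the encoding for subsets of the output modes.
\end{proof}

\subsection{Shared circuits for block diagonal steps}

We build $U$ from three kinds of factors.

\begin{defn}
A \emph{fixed step} is a unitary with an exact Clifford+$T$ circuit of size $\tO(1)$. A \emph{sign step} multiplies each of $\tO(n)$ modes by a prescribed sign. A \emph{block step} applies prescribed unitaries to disjoint sets of modes, called \emph{cells}. The last two kinds fix all other modes, and the affected modes are addressed by bit fields of their labels.

In a product $U=U_m\cdots U_1$, let $Y_k$ be the restriction of $U_{k-1}\cdots U_1$ to the input modes. The \emph{weight} of a cell at step $k$ is the sum of the squared norms of its rows in $Y_k$.
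\end{defn}

\noindent When all input modes are occupied, the weight of a cell is the expected number of particles in it. Antisymmetry gives a strong tail bound, for every input.

\begin{lemma}\label{lem:tail}
Apply $(U_{k-1}\cdots U_1)^{\otimes d}$ to any superposition of the input states $\ket{\wedge S}$, possibly entangled with another system. A cell of weight $w$ then contains at least $p$ particles with probability at most $w^p/p!$.
\end{lemma}
\begin{proof}
Let $P$ project onto the span of the columns of $Y_k$ and the dummy modes. The state $\Psi$ lies in the fermionic Fock space over the range of $P$. On that space, the annihilation operator $a(e_t)$ of mode $t$ equals $a(Pe_t)$. It therefore preserves the space and has norm at most $\norm{Pe_t}$ there. Distinct modes $t_1,\dots,t_p$ are all occupied with probability
\[
\norm{a(e_{t_1})\cdots a(e_{t_p})\Psi}^2\le\prod_{i}\norm{Pe_{t_i}}^2 .
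\]
The numbers $\norm{Pe_t}^2$ sum to $w$ over the cell. Summing the inequality over its subsets of size $p$ gives at most $w^p/p!$.
\end{proof}

For a cell with unitary $V$, a \emph{slot} is a register that holds a mode of the cell or an empty symbol $\bot$. The \emph{slot unitary} $\widehat V=V\oplus1$ fixes $\bot$.

\begin{proposition}\label{prop:route}
Suppose that a block step has $B\le\mathrm{poly}(n/\eta)$ cells, each of weight at most $w$. Let $p=\lceil 6w+2\log(B/\eta)\rceil$. The step can be applied to all $d$ particles with error $O(\eta)$ using $\widehat V^{\otimes p}$ once for each cell, on disjoint registers, and $\tO(d+Bp)$ further gates and qubits in depth $\tO(1)$. A sign step can be applied to all particles with $\tO(n)$ gates in depth $\tO(1)$.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:tail}, the probability that some cell holds more than $p$ particles is at most $B(ew/p)^p\le B2^{-p}\le\eta^2$. It suffices to act correctly on the other basis states.

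Give each cell $p$ empty slots. If a particle is the $j$th, in the order of the registers, to lie in its cell, move its position within the cell to slot $j$ of that cell. The name of the cell stays in the particle register. The ranks $j$ are found by sorting and prefix sums. The move and its inverse are computed by sorting the $d$ particle records together with the $Bp$ slot records. Now apply $\widehat V$ to every slot. Empty slots stay empty and occupied slots stay occupied, so undoing the move clears the slots and leaves each particle acted on by the unitary of its cell.

A sign step is the case of cells with one mode. Then $p=1$ suffices by antisymmetry, and the slot unitaries are $I$ or $Z$.
\end{proof}

\section{Block decompositions of isometries}\label{sec:decomp}

In this section we realize $X$ by steps whose cells all have small weight. Fix a power of two $g$ with $g^2\le d$, and put
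\[
b=d/g^2,\qquad L=10\log(2n).
\]
We first make all blocks small in norm. We then encode a $d\times d$ matrix of small norm with relative error $1/2$. Finally we remove this error and amplify, keeping track of the weights.

\subsection{Flattening}

Write $\Had$ for the normalized Walsh--Hadamard matrix, and $D,D'$ for diagonal sign matrices. An interval is \emph{dyadic} if its length is a power of two that divides its starting point. A block is dyadic if its rows and its columns form dyadic intervals.

\begin{lemma}\label{lem:flat}
For independent uniformly random $D,D'$, each of the following holds with probability at least $1/2$.
\begin{enumerate}
\item[(a)] Every dyadic $d\times d$ block of $\Had D\Had D'X$ has norm at most $L\sqrt{d/n}$.
\item[(b)] For a given $K\in\C^{d\times d}$ and all $s$, every dyadic $s\times s$ block of $\Had DKD'\Had$ has norm at most $L\sqrt{s/d}\,\norm K$.
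\end{enumerate}
\end{lemma}
\begin{proof}
We use the following inequality \cite{Tropp}. For fixed $s\times s$ matrices $C_i$ and independent uniform signs $\varepsilon_i$,
\[
\Pr\Big[\big\lVert\textstyle\sum_i\varepsilon_iC_i\big\rVert\ge t\Big]\le 2s\,e^{-t^2/2\sigma^2},\qquad
\sigma^2=\max\big\{\norm{\textstyle\sum_iC_iC_i^*},\norm{\textstyle\sum_iC_i^*C_i}\big\}.
\]
Scale $K$ to norm one, and let $N=n$ in (a) and $N=d$ in (b). By the case $s=1$, a given entry of $\Had D'X$ or of $KD'\Had$ exceeds $\sqrt{L/N}$ in modulus with probability at most $2e^{-L/2}$. Suppose that none does.

Let $Z$ consist of $s$ columns of this matrix, with rows $z_i$. A set of $s$ rows of $\Had DZ$ has the form $\sum_i\varepsilon_iu_iz_i$, where $\norm{u_i}^2=s/N$ and $\sum_iu_iu_i^*=I$. We also have $\norm{z_i}^2\le Ls/N$ and $\sum_iz_i^*z_i\preceq I$, so $\sigma^2\le Ls/N$. The norm of the block exceeds $L\sqrt{s/N}$ with probability at most $2se^{-L/2}$. A union bound over entries and blocks gives failure probability at most $6n^3e^{-L/2}\le1/2$.
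\end{proof}

\noindent Checking these conditions takes $\tO(nd^2)$ and $O(d^3)$ operations respectively, so we resample until they hold.

\subsection{Sweeps}

Let $K\in\C^{d\times d}$ have norm $\kappa\le1/(2L^3)$, and let $K'=\Had DKD'\Had$ be as in Lemma \ref{lem:flat}(b). Write an index in $[d]$ as a triple in $[g]\times[g]\times[b]$, most significant part first. For $c\in[g]$, let $K_c$ keep those entries of $K'$ whose row $(u,\cdot,\cdot)$ and column $(v,\cdot,\cdot)$ satisfy $u\oplus v=c$, and set the others to zero. On $2d$ \emph{data modes}, divided into halves $0$ and $1$, define
\[
M_c=\begin{pmatrix}0&iK_c^*\\-iK_c&0\end{pmatrix},\qquad P_c=I+iM_c-M_c^2 .
\]
Each $M_c$ is Hermitian, and the lower left block of $i\sum_cM_c$ is $K'$.

\begin{lemma}\label{lem:product}
The lower left block of $P_{g-1}\cdots P_0$ is within $\kappa/2$ of $K'$.
\end{lemma}
\begin{proof}
For a dyadic interval $\mathcal I\subseteq[g]$, let $M_{\mathcal I}$ be the sum of the $M_c$ and $P_{\mathcal I}$ the ordered product of the $P_c$ over $\mathcal I$. The matrix $\sum_{c\in\mathcal I}K_c$ has one dyadic block of size $|\mathcal I|d/g$ in each block row and block column. Hence $\norm{M_{\mathcal I}}\le L\kappa\sqrt{|\mathcal I|/g}$.

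Put $e_{\mathcal I}=\norm{P_{\mathcal I}-e^{iM_{\mathcal I}}}$. For real $|x|\le1$ we have $|1+ix-x^2|\le1$ and $|1+ix-x^2-e^{ix}|\le2x^2$. So the $P_c$ are contractions and $e_{\{c\}}\le2L^2\kappa^2/g$. Hermitian matrices satisfy $\norm{e^{iM}e^{iM'}-e^{i(M+M')}}\le\norm M\norm{M'}$. If $\mathcal I$ has halves $\mathcal I'$ and $\mathcal I''$, it follows that
\[
e_{\mathcal I}\le e_{\mathcal I'}+e_{\mathcal I''}+L^2\kappa^2|\mathcal I|/(2g).
\]
Summing over the levels gives $e_{[g]}\le(2+\tfrac12\log g)L^2\kappa^2$. Also $\norm{e^{iM_{[g]}}-I-iM_{[g]}}\le\kappa^2/2$. The total error is at most $L^3\kappa^2\le\kappa/2$.
\end{proof}

To implement $P_c$, we add $g^3$ cells $(c,v,x,y)$ with $v,x,y\in[g]$, called the cells of \emph{round} $c$. Each has $4b$ modes $\ket{f,\sigma,t}$, with $f,\sigma\in\{0,1\}$ and $t\in[b]$. Let $C$ be $g$ times the $b\times b$ block of $K'$ with rows $(v\oplus c,y,\cdot)$ and columns $(v,x,\cdot)$. Then $\norm C\le gL\kappa\sqrt{b/d}=L\kappa\le1$. Assign to the cell the Hermitian unitary
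\[
\begin{pmatrix}N&\sqrt{I-N^2}\\ \sqrt{I-N^2}&-N\end{pmatrix},\qquad N=\begin{pmatrix}0&iC^*\\-iC&0\end{pmatrix},
\]
where $f$ indexes the outer blocks and $\sigma$ those of $N$. Let $V_c$ be the direct sum of these unitaries over the cells of round $c$. Define an isometry from the data modes into these cells by
\begin{align*}
E_c\ket{0;v,x,t}&=g^{-1/2}\sum_y\ket{c,v,x,y}\ket{0,0,t},\\
E_c\ket{1;u,y,t}&=g^{-1/2}\sum_x\ket{c,u\oplus c,x,y}\ket{0,1,t}.
\end{align*}
These two vectors share one cell if $u\oplus v=c$ and none otherwise, so $E_c^*V_cE_c=M_c$. The rows of $E_c$ belonging to any one cell form a matrix of norm $g^{-1/2}$.

Let $J$ be the inclusion of the data modes. The reflection $Q_c=I-(J-E_c)(J-E_c)^*$ exchanges $J\psi$ and $E_c\psi$. Round $c$ is the product
\begin{equation}\label{eq:round}
Q_c\;e^{i\pi V_c/4}\,(2E_cE_c^*-I)\,e^{i\pi V_c/4}\;Q_c ,
\end{equation}
where the middle three factors act only on the cells of round $c$. The exponentials are block steps. The other factors are fixed steps, because $E_c$ is a simple relabeling followed by controlled Hadamard gates.

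\begin{defn}
The \emph{sweep} for $K$ applies $\Had D'$ to half $0$ of the data modes, then rounds $0,\dots,g-1$, and then $D\Had$ to half $1$. Its block from half $0$ to half $1$ is denoted $\Phi(K)$.
\end{defn}

\begin{lemma}\label{lem:sweep}
We have $\norm{\Phi(K)-K}\le\norm K/2$. The sweep and $\Phi(K)$ can be computed with $O(d^3)$ expected operations.
\end{lemma}
\begin{proof}
Since $V_c^2=I$, we have $e^{i\pi V_c/4}=(I+iV_c)/\sqrt2$. The block of \eqref{eq:round} on the data modes is therefore $(I+iM_c)^2-iM_c=P_c$. Amplitude left in the cells of a round is not touched by later rounds. So the rounds together have data block $P_{g-1}\cdots P_0$, and Lemma \ref{lem:product} applies.

Each $M_c$ has $O(d^2/g)$ nonzero entries, so the product of the $P_c$ costs $O(d^3)$ operations. The cell unitaries cost $O(g^4b^3)=O(d^3)$.
\end{proof}

\subsection{Amplification with bounded weights}

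We now run one family of sweeps for each $d\times d$ block of $X$. In the next theorem, the number of cells in a step times the bound on their weight is $\tO(d)$, which is the even spreading that we need.

\begin{theorem}\label{thm:decomp}
There is a product of $\tO(g)$ fixed steps, $\tO(1)$ sign steps and $\tO(g)$ block steps that realizes $X$ with error $\eta/d$. Each block step has $B$ cells of $4b$ modes, each of weight at most $w$, where
\[
B=r\,\frac{ng^3}{d},\qquad w=\tO\Big(\frac{d^2}{ng^3}\Big),
\]
and $r=\tO(1)$ is a power of two with $r\ge2$. The steps can be computed with $\tO(nd^2)$ expected operations.
\end{theorem}
\begin{proof}
\emph{Residuals.} Let $X'=\Had D\Had D'X$ be as in Lemma \ref{lem:flat}(a), with blocks $X'_a$ for $a\in[n/d]$. Take a sufficiently large power of two $r=O(\log(n/\eta))$. Let $q=O(rL^4)$ be the least positive integer for which $\theta=\pi/(4q+2)$ satisfies $r\sin\theta\le1/(2L^4)$. Define
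\[
K_{a,0}=r\sin\theta\,\sqrt{n/d}\;X'_a,\qquad K_{a,j+1}=K_{a,j}-\Phi(K_{a,j}).
\]
By Lemma \ref{lem:sweep}, $\norm{K_{a,j}}\le2^{-j}/(2L^3)$, so all these sweeps are defined.

Give every pair $(a,j)\in[n/d]\times[r]$ its own data modes and cells. Let $W$ run the sweeps for all $K_{a,j}$ side by side. It consists of $O(g)$ fixed steps, two sign steps, and $2g$ block steps with $B$ cells each. Define isometries from $\C^d$ and $\C^n$ into the data modes by
\[
J_{\rm in}\ket k=\sqrt{\frac d{nr}}\sum_{a,j}\ket{a,j}\ket{0;k},\qquad
J_{\rm out}\ket{a,k}=\frac1{\sqrt r}\sum_j\ket{a,j}\ket{1;k}.
\]
Block $a$ of $F=J_{\rm out}^*WJ_{\rm in}$ is $r^{-1}\sqrt{d/n}\,\sum_j\Phi(K_{a,j})$, and the sum telescopes to $K_{a,0}-K_{a,r}$. Stacking the $n/d$ blocks gives
\begin{equation}\label{eq:F}
\norm{F-\sin\theta\,X'}\le2^{-r}.
\end{equation}

\emph{Amplification.} We apply oblivious amplitude amplification \cite{BCCKS}. Put
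\[
R_{\rm in}=2J_{\rm in}J_{\rm in}^*-I,\qquad R_{\rm out}=I-2J_{\rm out}J_{\rm out}^*,\qquad W'=(WR_{\rm in}W^*R_{\rm out})^qW,
\]
all acting on the modes other than the dummies. The two reflections are fixed steps. Write a singular value decomposition $F=\sum_k\sin\theta_k\,u_kv_k^*$, and put $F_0=\sum_ku_kv_k^*$. By \eqref{eq:F} we have $|\sin\theta_k-\sin\theta|\le2^{-r}$, and hence $|\theta_k-\theta|\le2^{1-r}$. Since $\sin\theta\ge1/(2q+1)$, we also have $\norm{F_0-X'}\le(2q+1)2^{1-r}$.

There are orthonormal vectors $u_k'$, orthogonal to the range of $J_{\rm out}$, with $WJ_{\rm in}v_k=\sin\theta_k\,J_{\rm out}u_k+\cos\theta_k\,u'_k$. The planes spanned by $J_{\rm out}u_k$ and $u_k'$ are mutually orthogonal, and each iteration rotates plane $k$ by $2\theta_k$. As $(2q+1)\theta=\pi/2$, this gives $\norm{W'J_{\rm in}-J_{\rm out}F_0}\le(2q+1)2^{1-r}$. Thus
\[
\norm{W'J_{\rm in}-J_{\rm out}X'}\le4(2q+1)2^{-r}\le\eta/d .
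\]
Take $\ket{0,0}\ket{0;k}$ as the input modes and $\ket{a,0}\ket{1;k}$ as the output modes. Hadamard gates before $W'$ apply $J_{\rm in}$, and Hadamard gates after it undo $J_{\rm out}$. Two more fixed steps and two sign steps turn $X'$ into $X$. There are $rn/d$ sweeps to compute, which gives the preprocessing bound.

\emph{Weights.} Let $Y$ be the matrix obtained by applying any initial segment of the steps of $W'$ to $J_{\rm in}$. Let $Y^{(a)}$ consist of all its rows, data modes and cells, with first label $a$. Initially $\norm{Y^{(a)}}=\sqrt{d/n}$. Every step except $R_{\rm in}$ is block diagonal in $a$ and preserves this norm. The step $R_{\rm in}$ replaces $Y^{(a)}$ by $2J_{\rm in}^{(a)}J_{\rm in}^*Y-Y^{(a)}$, which adds at most $2\sqrt{d/n}$ to the norm. So at all times
\[
\norm{Y^{(a)}}\le\nu:=(2q+1)\sqrt{d/n}.
\]

Now fix a cell of round $c$ and follow the operator norm of its rows in $Y$. It starts at zero. Block steps preserve it. So do $R_{\rm in}$ and $R_{\rm out}$, which act on cells as $\mp I$. The only other steps that touch the cell are $Q_c$ and $2E_cE_c^*-I$. Up to a sign, each adds the product of the cell's rows of $E_c$ with a matrix of norm at most $2\nu$. It therefore raises the norm by at most $2\nu/\sqrt g$. There are three such steps in each of the $2q+1$ uses of $W$ or $W^*$. The cell has $4b$ rows, so its weight never exceeds
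\[
4b\Big(\frac{6(2q+1)\nu}{\sqrt g}\Big)^2=144(2q+1)^4\,\frac{d^2}{ng^3}.\qedhere
\]
\end{proof}

\section{Determinant sampling with few $T$ gates}\label{sec:T}

Algorithm \ref{alg} assembles the tools of the last two sections. The three theorems differ only in the choice of $g$ and in the circuits for the slot unitaries.

\begin{algorithm}[H]
\caption{Determinant sampling with shared block circuits.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A matrix $A\in\R^{n\times d}$ of rank $d$, an error $\eta$ and a parameter $g$.
\ENSURE A sample within total variation distance $\eta$ of the determinant distribution.
\STATE Compute an orthonormal basis $X$ of the column space of $A$, and the steps of Theorem \ref{thm:decomp}.
\STATE Encode $\ket{1^d}$ into $d$ particles as in Lemma \ref{lem:first}.
\STATE Apply the steps in order. Apply fixed steps to each particle separately, and use Proposition \ref{prop:route} for the others.
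\STATE Decode the particles into $n$ qubits.
\STATE Measure these qubits and output the resulting set.
\end{algorithmic}
\end{algorithm}

\noindent Lines 2 to 4 implement $\G(X)$ on every input. Apart from the slot unitaries, they use
\begin{equation}\label{eq:overhead}
\tO\big(n+g(d+Bp)\big)\text{ gates},\qquad\text{depth }\tO(g),\qquad\tO(n+Bp)\text{ qubits},
\end{equation}
where $p=\tO(1+w)$.

\subsection{Adaptive circuits}

We use the following consequence of \cite[Theorems 2.1 and 2.2]{BRSL} as a black box. It is needed only for Theorem \ref{thm:T}.

\begin{theorem}[Berry, Rawat, Simon and Low]\label{thm:BRSL}
Let $N\ge2$, $0<\delta\le1/2$ and $\ell=\log(1/\delta)$. Every unitary of dimension $N$ is implemented with diamond norm error $\delta$ by an adaptive Clifford+$T$ circuit with $O(N\sqrt\ell+\ell)$ $T$ gates, $O(N^2\ell)$ operations in total and $O(N\sqrt\ell)$ qubits. The circuit can be found in expected time polynomial in $N$ and $\ell$.
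\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:T}]
Let $g$ be the largest power of two with $g^3\le\max\{1,d^2/n\}$. Then $g^3\le d$, so Theorem \ref{thm:decomp} applies with $B=\tO(n)$ and $w=\tO(1)$. Thus $p=\tO(1)$, and the algorithm applies $\tO(gB)=\tO(ng^4/d)$ slot unitaries, each of dimension $4b+1$. Implement them by Theorem \ref{thm:BRSL}, one at a time in a common workspace. Together they use
\[
\tO\Big(\frac{ng^4}{d}\,b\Big)=\tO(ng^2)=\tO\big(n+n^{1/3}d^{4/3}\big)
\]
$T$ gates and $\tO(ng^4b^2/d)=\tO(nd)$ gates in total. By \eqref{eq:overhead}, the rest of the circuit has $\tO(ng)$ gates and $\tO(n)$ qubits.
\end{proof}

For $d=n$, the operator $\G(X)$ fixes $\ket{0^n}$. A controlled version is therefore obtained with $2n$ controlled swaps between the input and an empty register. So each call to a Givens circuit in the subspace singular value estimation of \cite{KP} also costs $\tO(n^{5/3})$ $T$ gates.

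\subsection{Unitary circuits}

If the blocks have constant size, slot unitaries reduce to table lookups. These can be done with few $T$ gates and without measurement \cite{LKS,GKW}.

\begin{proof}[Proof of Theorem \ref{thm:both}]
Let $g$ be the largest power of two with $g^2\le d$, so that $b\le2$ and $B\ge d$. In each block step, merge the cells into $d$ larger cells, each made of $m=B/d=\tO(n/\sqrt d)$ consecutive ones. The merged cells have weight at most $mw=\tO(1)$. Apply Proposition \ref{prop:route} to them, with $p=\tO(1)$.

A slot unitary now applies a gate on at most three qubits, selected by an address with $m+1$ values. Write these gates in a common template of CNOTs, $O(1)$ rotations and a phase, with each angle rounded to $\tO(1)$ bits. To load the angles, compute one-hot vectors $u,v$ of length $O(\sqrt m)$ for the two halves of the address. Every stored bit equals $u^T\Gamma v$ modulo $2$ for a fixed binary matrix $\Gamma$. Trees of CNOTs compute $\Gamma v$ with $O(m)$ gates, and the inner product with $u$ takes $O(\sqrt m)$ Toffoli gates. Apply the rotations under the control of the loaded bits, and uncompute. After compilation, a slot unitary has $\tO(m)$ gates, depth $\tO(1)$ and $\tO(\sqrt m)$ $T$ gates.

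There are $\tO(g)$ block steps with $\tO(d)$ slots each. They use $\tO(gdm)=\tO(nd)$ gates, depth $\tO(\sqrt d)$ and $\tO(gd\sqrt m)=\tO(n^{1/2}d^{5/4})$ $T$ gates. With $d$ cells per step, the overhead \eqref{eq:overhead} is $\tO(n+d^{3/2})$ gates in depth $\tO(\sqrt d)$. The preprocessing is that of Theorem \ref{thm:decomp}.
\end{proof}

\subsection{A lower bound}

The term $n$ in these bounds cannot be removed. The proof uses the stabilizer nullity of \cite{BCHK}.

\begin{proposition}
Let $n\ge4$ and $1\le d\le n/2$. There is a subspace state of rank $d$ such that every adaptive Clifford+$T$ circuit preparing it with error $1/100$ has at least $n/4-1$ $T$ gates.
\end{proposition}
\begin{proof}
Let $m=n-d+1$ and let $\ket\xi$ be the uniform superposition of the $m$-bit strings of Hamming weight one. Then $\ket{1^{d-1}}\ket\xi$ is a subspace state. Suppose that a circuit with $t$ $T$ gates prepares it, and measure every qubit except the last $m$ output qubits. Clifford gates and measurements do not reduce the size of the Pauli stabilizer group of a pure state, and a $T$ gate at most halves it. So each outcome leaves a pure state on $m$ qubits with at least $2^{m-t}$ stabilizers. For some outcome this state has squared overlap at least $0.99$ with $\ket\xi$. All its stabilizers then have expectation at least $0.9$ in $\ket\xi$.

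A Pauli operator that is not diagonal has expectation at most $2/m<0.9$ in modulus. The operator $Z^s$ has expectation $1-2|s|/m$. By Hoeffding's inequality, this has modulus at least $0.9$ for at most $2^{m+1}e^{-0.4m}$ strings $s$. Hence $2^{m-t}\le2^{m+1}e^{-0.4m}$, and $t\ge m/2-1\ge n/4-1$.
\end{proof}

\section{Determinant sampling in low depth}\label{sec:depth}

To minimize depth, we implement the slot unitaries by the Gaussian encoding of \cite{NSY,YZZ}, which turns a unitary into three matrix-vector products. The slots of one cell use the same matrix, so their products can be computed together. This allows more particles per cell and a smaller $g$. We give the construction in full, following the shears of \cite[Section 3.1]{YZZ}.

\begin{lemma}\label{lem:gauss}
Let $\alpha$ be admissible, $\epsilon>0$, $N=O(n)$ and $p\le N^\alpha$. For every unitary $V$ of dimension $N$, the operator $V^{\otimes p}$ can be implemented with error $\eta$ using $\tO(N^{2+\epsilon})$ gates in depth $\tO(1)$. For $\alpha=0$, $\tO(N^2)$ gates suffice.
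\end{lemma}
\begin{proof}
Pad $N$ to a power of two. The orthogonal matrix $R=\left(\begin{smallmatrix}\operatorname{Re}V&-\operatorname{Im}V\\ \operatorname{Im}V&\operatorname{Re}V\end{smallmatrix}\right)$ maps $(\psi,-i\psi)$ to $(V\psi,-iV\psi)$. With two ancilla qubits, it thus suffices to apply $G=R\oplus R^T$ to unit vectors $c\in\C^m$, where $m=4N$. On $\R^m$, the matrix $G$ is a signed swap followed by three shears,
\[
(x,y)\mapsto(-y,x)\mapsto(Rx-y,x)\mapsto(Rx-y,R^Ty)\mapsto(Rx,R^Ty).
\]
Each shear adds $R$ or $-R^T$ times one half of the vector to the other half.

\emph{Encoding.} Let $\Lambda$ and $1/h$ be large powers of two, and let each coordinate of $z\in\R^m$ range over $h(\mathbb Z+\frac12)\cap(-\Lambda,\Lambda)$. Put
\[
\gamma(z)=(h/\sqrt\pi)^{m/2}e^{-\norm z^2/2},\qquad\phi_c(z)=\sqrt2\,(c^Tz)\,\gamma(z).
\]
By symmetry of the grid, $c\mapsto\phi_c$ is a scalar multiple of an isometry. Comparing one dimensional sums with integrals shows that this scalar and $\sum_z\gamma(z)^2$ are $1+O(mh+me^{-\Lambda})$, and that $\sum_z\norm z^4\gamma(z)^2=O(m^2)$.

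To apply the isometry, convert the index in $[m]$ to a one-hot string. For each bit $\beta$ of the string, prepare amplitudes proportional to $t^\beta e^{-t^2/2}$ on the positive grid points. The method of \cite{GR} does this with $\tO(1)$ gates and error $O(h+e^{-\Lambda})$. Then apply a Hadamard gate to the bit and read it as the sign of the coordinate. The encoding has $\tO(m)$ gates and depth $\tO(1)$.

\emph{Shears.} Round the entries of $R$ to multiples of $h/(m\Lambda)$. In each shear, round the product to multiples of $h$ and add it modulo $2\Lambda$. The composite map $\tau$ is a permutation of the grid. If $\norm z\le\Lambda/10$, no addition wraps around and $\norm{\tau(z)-Gz}=O(mh)$. The formula for $\phi$ satisfies $\phi_{Gc}(Gz)=\phi_c(z)$ on all of $\R^m$. So for these $z$, provided that $mh\Lambda^2\le1$,
\[
|\phi_{Gc}(\tau(z))-\phi_c(z)|=O(mh\Lambda^2)\,\gamma(z).
\]
By the fourth moment bound, $\phi_c$ has squared norm $O(m^2/\Lambda^2)$ on the other grid points. The vectors $\phi_c$ and $\phi_{Gc}\circ\tau$ have equal norms, so their distance is $O(m/\Lambda+\Lambda\sqrt{mh})$. Choosing first $\Lambda$ and then $1/h$ polynomial in $n/\eta$ makes all errors a small multiple of $\eta/p$. Encoding, applying $\tau$ and decoding therefore implements $G$, and all coordinates have $\tO(1)$ bits.

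\emph{Cost.} One shear on all $p$ registers needs the exact product of a fixed $2N\times2N$ matrix with a $2N\times p$ matrix, both with integer entries of $\tO(1)$ bits after scaling. We compute the product, add its rounding and uncompute. For $p=1$ this takes $\tO(N^2)$ gates in depth $\tO(1)$. In general, admissibility gives a constant $k$ and a bilinear algorithm that multiplies $k\times k$ by $k\times\lceil k^\alpha\rceil$ matrices with at most $k^{2+\epsilon}$ multiplications. Its coefficients can be taken rational, since matrix multiplication exponents do not change under field extension. Applying it recursively takes $O(\log N)$ levels and $\tO(N^{2+\epsilon})$ operations. After clearing denominators, all numbers have $\tO(1)$ bits, which gives the stated size and depth.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:depth}]
Let $g$ be the largest power of two with $g^{3-2\alpha}\le\max\{1,d^{2-\alpha}/n\}$. Then $g\le d^{1/3}$, so Theorem \ref{thm:decomp} applies. Since
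\[
\frac{d^2}{ng^3}=b^\alpha\,\frac{d^{2-\alpha}}{ng^{3-2\alpha}}\le8b^\alpha,
\]
each cell has $p=\tO(b^\alpha)$ slots. They are handled by $\tO(1)$ applications of Lemma \ref{lem:gauss} with $N=4b+1$, and all cells of a step run in parallel. Together with \eqref{eq:overhead}, this gives depth $\tO(g)$ and $\tO(gBb^{2+\epsilon})=\tO(nd\,b^\epsilon)$ gates. The factor $b^\epsilon\le d^\epsilon$ is absent for $\alpha=0$. The preprocessing is again that of Theorem \ref{thm:decomp}.
\end{proof}

\end{document}
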